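\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\df}{\mathrm{df}}

\begin{document}

\title{Optimal Hardness and Instability of Generalized Degrees of Freedom for $\ell_0$ and SCAD Regularization under Pure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the generalized degrees of freedom (GDF) of non-convex sparse regression can be evaluated for correlated predictors in the worst case. The data are standard Gaussian noise and the estimator is the global minimizer. The regularization is concave and saturates at a height $h/2$, as $\ell_0$ and SCAD regularization do. For a predictor matrix of full row rank, the GDF per sample lies between $\max(1-h,0)$ and $1$. We construct matrices for which appending a single predictor moves the GDF from arbitrarily near the lower end to arbitrarily near the upper end. We also prove that deciding between the two ends is NP-hard. Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time method therefore has a smaller worst-case error than an estimate that uses only the rank. The matrices have nearly unit columns and bounded norm, and the number of predictors is a large constant times the number $M$ of samples. Both results persist for Gaussian predictors with a suitable singular covariance. For even convex regularization, one predictor changes the GDF by at most $6M^{-1/4}$.
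\end{abstract}

\noindent{\it Keywords}: Statistical inference, Model selection, Computational complexity

\section{Introduction}

A fitted model reproduces part of the noise in its training data, and model selection has to correct for this. For Gaussian noise and squared error, the correction is given by the generalized degrees of freedom (GDF) \cite{Ye,Efron}. The GDF of $\ell_1$ regularization can be read off from the selected predictors \cite{ZHT,TT}. No rule of comparable generality is available for $\ell_0$ regularization or for the smoothly clipped absolute deviation (SCAD) \cite{FanLi}.

Sakata \cite{Sakata} studied the GDF by the replica method, for i.i.d.\ Gaussian predictors and Gaussian data independent of them. Under replica symmetry (RS), the answer has the same form for every regularization. That work goes on to ask how much of the picture carries over to other predictors. It reports agreement at fixed points of belief propagation (BP) for two correlated ensembles, one of which consists of groups of predictors that share a common factor. It leaves the $\ell_0$ case open, suggests rotationally invariant matrices as the next step, and proposes BP as an inexpensive way to obtain the GDF in applications.

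There is reason to expect a general method in this setting. The data contain no signal to be found, and the GDF is an average over them. Moreover, any fixed direction carries only a fraction $1/M$ of the noise on average. One might expect the GDF to depend on coarse features of the predictors alone, such as their spectrum.

We show that this expectation fails to the largest possible extent for every concave saturating regularization. One additional predictor can carry the GDF across essentially its whole range. The same mechanism makes the GDF NP-hard to approximate with any worst-case accuracy better than the trivial one. Our examples consist of groups of predictors with a common factor.

Section~\ref{sec:overview} recalls the role of the GDF and compares our results with earlier work. Section~\ref{sec:problem} fixes the setting and states the theorems. Section~\ref{sec:construction} constructs the predictors, and Section~\ref{sec:analysis} evaluates their GDF. Section~\ref{sec:applications} treats particular regularizations, including the convex ones. Section~\ref{sec:summary} gives a summary.

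\section{Overview of GDF evaluation}
\label{sec:overview}

\subsection{GDF and prediction error}

Let $y\sim\mathcal N(0,I_M)$, and let $\hat y(y)$ be a fit. This is the case $m_y=0$, $\sigma_y^2=1$ of \cite{Sakata}. The GDF per sample is
\begin{equation}
\df=\frac1M\E[y\cdot\hat y].
\end{equation}
For an independent copy $y'$ of $y$, the prediction error satisfies
\begin{equation}
\mathrm{err}_{\rm pre}=\frac1M\E\|y'-\hat y\|^2
=\frac1M\E\|y-\hat y\|^2+2\,\df .
\end{equation}
This identity underlies Mallows' $C_p$ and Akaike's information criterion (AIC).

\subsection{Previous studies and our contributions}

For $\ell_0$ regularization, the GDF is known exactly when the predictors are orthogonal \cite{Tibshirani}. Mikkelsen and Hansen \cite{MH} express the effect of discontinuities through boundary integrals. Janson, Fithian and Hastie \cite{JFH} show that non-convex fits can have arbitrarily large degrees of freedom for suitable means and noise levels. In our examples the distribution of the data stays fixed, and only the predictors change.

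For i.i.d.\ Gaussian predictors, Sakata and Xu \cite{SX} relate the stability of message passing for SCAD to that of the RS solution. Vilucchio et al.\ \cite{Vilucchio} prove RS formulas for a class of non-convex problems under a stability condition. Our results concern other predictor matrices and are consistent with these.

Sparse least squares is NP-hard \cite{Natarajan}, and strong inapproximability results are known \cite{FKT,CYW,LMW}. Those reductions choose the response, or its mean, together with the matrix. That freedom is absent here. The algorithm receives only the matrix, and the quantity it must estimate is an average over white noise. Hiding one special direction in the matrix does not suffice by itself, since fitting that direction contributes only $O(1/M)$ to the GDF.

Our contribution is a construction in which one direction determines whether almost all the remaining directions are worth fitting. To our knowledge, it gives the first hardness result for the GDF under pure noise, and the gap is optimal at every regularization strength. We borrow two ideas from the hardness theory of the minimum distance of codes \cite{DMS}. One is to append the right-hand side of a linear system as a column. The other is to use a vector that has many representations shorter than any linear dependency. The starting point of our reduction is Petrank's gap theorem for three-dimensional matching \cite{Petrank}.

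\section{Problem setting and formulation}
\label{sec:problem}

For a predictor matrix $A\in\R^{M\times N}$, let $\hat y=A\hat x$, where $\hat x$ is a global minimizer of
\begin{equation}
\frac12\|y-Ax\|^2+r(x),\qquad r(x)=\sum_{i=1}^Nr(x_i).
\label{eq:problem}
\end{equation}
We write $\df(A)$ for the GDF of this fit, always normalized by the number of rows.

We call $r$ \emph{saturating with parameter $h>0$} if it is even, vanishes at zero, is concave and non-decreasing on $[0,\infty)$, and satisfies
\begin{equation}
r(x)=h/2\qquad(|x|\ge x_0)
\end{equation}
for some $x_0>0$. A coefficient with $|x_i|\ge x_0$ is called \emph{saturated}.

The minimum in \eqref{eq:problem} is attained. Indeed, one may choose a set of unrestricted coefficients, charge $h/2$ for each, and minimize over the others in $[-x_0,x_0]$. The fit is unique for almost every $y$, because it is a subgradient of the convex function $y\mapsto\max_x\{y\cdot Ax-\|Ax\|^2/2-r(x)\}$.

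We first record the range of the GDF. Write $c_+=\max(c,0)$.

\begin{proposition}\label{prop:range}
If $r$ is saturating with parameter $h$ and $A$ has rank $R$, then
\begin{equation}
\|\hat y\|^2\le y\cdot\hat y\le\|y\|^2,
\qquad
(1-h)_+\frac RM\le\df(A)\le\frac RM .
\label{eq:range}
\end{equation}
\end{proposition}

\begin{proof}
For small $s>0$, monotonicity gives $r((1-s)x)\le r(x)$, and concavity gives $r((1+s)x)\le(1+s)r(x)$. Comparing $\hat x$ with $(1\pm s)\hat x$ and letting $s\to0$ yields
\[
0\le\hat y\cdot(y-\hat y)\le r(\hat x).
\]
Let $y_A$ be the projection of $y$ on the column space. It can be fitted exactly with $R$ predictors, so $\|y_A-\hat y\|^2+2r(\hat x)\le hR$. The claims now follow from $\E\|y_A\|^2=R$ and
\[
y\cdot\hat y=\|y_A\|^2-\|y_A-\hat y\|^2-\hat y\cdot(y-\hat y).\qedhere
\]
\end{proof}

The midpoint of the interval in \eqref{eq:range} depends on $A$ only through $R/M$. It estimates the GDF with error at most $\min(h,1)/2$.

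We call a matrix \emph{$(C,\varepsilon)$-regular} if $N\le CM$, its column norms lie in $[1,1+\varepsilon]$, all its singular values are at most $C$, and at least $(1-\varepsilon)M$ of them are at least $1/C$. In the following theorems, $r$ is any saturating regularization with parameter $h$, and $\varepsilon\in(0,\min(h,1)/2)$ is arbitrary. The constant $C$ depends only on $r$ and $\varepsilon$.

\begin{theorem}[One predictor]\label{thm:one}
For arbitrarily large $M$, there are a matrix $A$ and a vector $a\in\R^M$ such that $A$ and $[A,a]$ are $(C,\varepsilon)$-regular and
\[
\df(A)\le(1-h)_++\varepsilon,\qquad \df([A,a])\ge1-\varepsilon .
\]
The matrix $A$ is block diagonal, with identical blocks that do not depend on $M$.
\end{theorem}

\begin{theorem}[Hardness]\label{thm:hard}
Given a rational $(C,\varepsilon)$-regular matrix $A$, it is NP-hard to distinguish $\df(A)\le(1-h)_++\varepsilon$ from $\df(A)\ge1-\varepsilon$.
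\end{theorem}

Thus no polynomial-time algorithm has a worst-case error smaller than $\min(h,1)/2$ by a constant, unless $\mathrm P=\mathrm{NP}$. For randomized algorithms, the same holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The replica method averages over the predictors as well as the data. This averaging does not remove the difficulty.

\begin{theorem}[Gaussian predictors]\label{thm:gauss}
There is a rational $\theta>0$, depending only on $r$ and $\varepsilon$, such that Theorems~\ref{thm:one} and~\ref{thm:hard} remain true when $\df(B)$ is replaced by $\E_X\df(X)$ for each matrix $B$ concerned. Here $X$ has $n=\lfloor(1+\theta)M\rfloor$ independent rows with distribution $\mathcal N(0,B^{\rm T}B/n)$.
\end{theorem}

\section{Construction of the predictors}
\label{sec:construction}

The predictors form $k$ groups, and each group has a codebook that can approximate its share of the noise. A codeword is carried by a chain of $K$ predictors. The sum of a chain also has a very large unwanted component, which is the same for all chains of the group. Cancelling this component within the group takes more predictors than the fit is worth. The additional predictor cancels it in every group at once, and its penalty is paid only once. To obtain hardness, we allow this cancellation to be profitable only when the chosen chains describe an almost perfect matching.

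\subsection{Matching problem and parameters}

An instance of three-dimensional matching consists of three disjoint classes of $k$ elements and a list of triples, each with one element from each class. A matching is a set of disjoint triples. We use the following result \cite{Petrank}.

\begin{quote}
There are constants $\Delta\in\mathbb N$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given an instance in which each element lies in at most $\Delta$ triples, distinguish \emph{yes-instances}, which have a matching of size $k$, from \emph{no-instances}, in which every matching has size at most $(1-\gamma)k$.
\end{quote}

We may assume that every element lies in some triple, since otherwise there is plainly no matching of size $k$. The groups of predictors correspond to the elements of the first class. The triples of a group are those that contain its element. We number them $1,\dots,\Delta$, with repetitions if needed.

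Fix a rational $\theta\in(0,\min(h,1)/2)$. For a large integer $K$, set
\begin{gather*}
\beta=\frac{\theta\gamma\min(h,1)}{12\Delta^2},\qquad m=K+\lfloor\theta K\rfloor,\\
p=\lfloor((h-1)_++\theta)K\rfloor,\qquad q=\lfloor K+p-(h+\beta)K\rfloor .
\end{gather*}
Then $q/K\to(1-h)_++\theta-\beta$, so $0<q<K<m<2K$ for large $K$.

Each group owns one \emph{anchor} row, $m$ \emph{gate} rows and $p$ \emph{payload} rows. The gate rows are divided into the \emph{head} $1,\dots,q$, the \emph{middle} $q+1,\dots,K$ and the \emph{tail} $K+1,\dots,m$. In addition, there is one \emph{link} row for each of the $2k$ elements of the second and third classes.

We call the head and tail rows \emph{cheap}, and the middle and payload rows \emph{expensive}. Their numbers per group, $d_0$ and $d_1$, satisfy
\begin{equation}
\begin{gathered}
d_0=q+m-K\le((1-h)_++2\theta)K,\\
d_1=K-q+p=(h+\beta)K+O(1),\qquad M=k(d_0+d_1+3)\ge kK.
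\end{gathered}
\label{eq:dims}
\end{equation}
For large $K$, we have
\begin{align}
j-h(q+j)&\le-\theta j/2\qquad(0\le j\le K-q),\label{eq:loss1}\\
d_1-hm&\le-\theta d_1/2.\label{eq:loss2}
\end{align}
For \eqref{eq:loss1}, the left-hand side is affine in $j$ and negative at $j=0$. At $j=K-q$ it equals $\beta K-p+O(1)\le-\theta K/2$. For \eqref{eq:loss2}, use $\beta\le h\theta/4$. The left-hand side is at most $-\frac34h\theta K+O(1)$, whereas $\theta d_1/2\le\frac9{16}h\theta K+O(1)$.

\subsection{The gate}

For $d\in\{q,m-K,p\}$, choose a finite set $\mathcal C_d$ of rational points in the ball of radius $K$ in $\R^d$, such that every point of the ball is within distance $1$ of $\mathcal C_d$. A group has the following columns.
\begin{itemize}
\item For each $(c,\ell)\in\mathcal C_p\times\{1,\dots,\Delta\}$, there is a \emph{chain} of $K$ columns.
\item For each point of $\mathcal C_q$, there is a \emph{head code column}. For each point of $\mathcal C_{m-K}$, there is a \emph{tail code column}.
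\end{itemize}
Let $\xi$ be a vector of coefficients for these columns, and let $t\in\R$. We call $(\xi,t)$ \emph{balanced} if $\xi$ is constant on each chain and these constants sum to $t$. There is no condition on the code columns.

\begin{lemma}\label{lem:gate}
There is a rational linear map $G(\xi,t)\in\R^m$ with the following properties.
\begin{enumerate}
\item[(a)] The image of a code column is its point, placed in the head or the tail respectively, with zeros elsewhere.
\item[(b)] If $(\xi,t)$ is balanced, the chains and $t$ together contribute zero to $G(\xi,t)$.
\item[(c)] Let $i\le m$. If $(\xi,t)$ has at most $i$ non-zero entries and the first $i$ coordinates of $G(\xi,t)$ vanish, then $(\xi,t)$ is balanced.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the quotient of the space of pairs $(\xi,t)$ by the balanced ones. For a linear map $V:Z\to\R^m$, let $G$ be $V$ applied to the class of $(\xi,t)$, plus the contribution of the code columns prescribed in (a). Then (a) and (b) hold.

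Fix $i$ and a support of size at most $i$. Let $U\subset Z$ be the image of the vectors with that support. Let $Y\subset\R^i$ be the span of its code columns, truncated to the first $i$ coordinates. Code columns map to zero in $Z$, so $\dim U+\dim Y\le i$. Property (c) holds on this support if the map $U\to\R^i/Y$ induced by $V$ is injective. By the dimension inequality, this is true outside the zero set of a non-zero polynomial in $V$. There are finitely many such conditions, so some rational $V$ satisfies them all.
\end{proof}

\subsection{The predictor matrix}

Let $\Lambda$ be an integer, chosen sufficiently large after $K$ and $G$. Give the gate rows the weights
\begin{equation}
w_i=\begin{cases}
\Lambda^{K+2-q}&(i\le q),\\
\Lambda^{K+2-i}&(q<i\le K),\\
\Lambda&(K<i\le m).
\end{cases}
\end{equation}
The chain and code columns of each group are defined in three steps.
\begin{enumerate}
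\item In gate row $i$ of its group, a column has its entry of $G$ multiplied by $w_i$.
\item The first column of chain $(c,\ell)$ has $c$ in the payload rows of its group. It also has $2K^2$ in the two link rows of the group's triple $\ell$. All other entries are zero.
\item Each column is multiplied by $\zeta=\Lambda^{-K-2}$, and then its entry in the anchor row of its group is set to $1$.
\end{enumerate}
Each group also has an \emph{anchor column}, which is the unit vector of its anchor row. All these columns form $A$.

Let $a_0$ have the entry $w_iG_i(0,1)$ in gate row $i$ of every group, the entry $-2K^2$ in every link row, and zeros elsewhere. The additional predictor $a$ is a rational multiple of $a_0$ with norm in $[1,1+\varepsilon]$. Set $A^+=[A,a]$.

For a coefficient vector $x$ of $A^+$, write the contribution of the last column as $ta_0$. The matrix $A$ corresponds to $t=0$. Within a given group, put $\xi=\zeta x$ on the chain and code columns. The gate entries of $A^+x$ in that group are then $w_iG_i(\xi,t)$. For $v\in\R^M$, we write $v_\nu$ for its gate and payload entries in group $\nu$.

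Both matrices are $(C,\varepsilon)$-regular for large $K$ and $\Lambda$. The columns of $A$ have norm $1+O(1/\Lambda)$. Every row and column of $A$ has a bounded number of non-zero entries, so $\|A\|$ and $\|A^+\|$ are bounded independently of $k$.

To bound the singular values from below, consider the gate and payload rows of one group. They have full row rank. Indeed, a non-zero balanced vector with $t=0$ that is supported on chains needs at least $2K>m$ entries. Hence any $m$ chain columns are independent in the gate, by Lemma~\ref{lem:gate}(c). Differences of two chain sums vanish in the gate, and their payloads $c-c'$ span $\R^p$. These rows form a block diagonal submatrix of $A$ with identical blocks. By interlacing, at least $M-3k\ge(1-\varepsilon)M$ singular values are bounded below independently of $k$.

\subsection{Fits available to one group}

In this subsection, the constants in $O(\cdot)$ may depend on $r$, $K$ and $G$, but not on $\Lambda$, $k$ or $x$. Both lemmas hold for all sufficiently large $\Lambda$.

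\begin{lemma}\label{lem:fit}
Let $z\in\R^M$ vanish on the anchor and link rows, and suppose that $\|z_\nu\|\le K$ for every group. In each of the following cases there is an $x$ with $\|A^+x-z\|^2\le3k$.
\begin{enumerate}
\item[(a)] If $z$ vanishes on the expensive rows, $x$ can be taken with $t=0$ and at most $3k$ non-zero entries.
\item[(b)] For a yes-instance, $x$ can be taken with at most $(K+2)k+1$ non-zero entries.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, use the anchor columns to make the anchor rows zero. For (a), use the nearest head and tail codewords in each group, with coefficients that undo the weights.

For (b), set $t=1$ and fix a matching of size $k$. In each group, take the chain whose triple belongs to the matching and whose codeword is nearest to the payload of $z$. On that chain, put $\xi=\mathbf1+\xi'$. The pair $(\mathbf1,1)$ is balanced and contributes nothing to the gate. By Lemma~\ref{lem:gate}(c), the first $K$ rows of $G$ are invertible on the chain. Thus $\xi'$ can be chosen to fit the head and middle of $z$ exactly.

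These rows have weights at least $\Lambda^2$, so $\xi'=O(\Lambda^{-2})$. Its effect on the tail, payload and link rows is $O(1/\Lambda)$. Apart from this effect, the link rows vanish, because every element is covered once. Finally, add the nearest tail codeword. The total squared error is at most $(2+O(1/\Lambda))k$.
\end{proof}

Let $s_\nu$ be the number of saturated coefficients among the chain and code columns of group $\nu$.

\begin{lemma}\label{lem:structure}
Let $v=A^+x$, and suppose that $\|v_\nu\|\le K$ and $s_\nu<m$.
\begin{enumerate}
\item[(a)] If $|t|\le1/K$, the payload entries of $v_\nu$ and its middle entries with index $i>s_\nu+1$ together have norm at most $2$.
\item[(b)] If $|t|>1/K$, then $s_\nu\ge K$. Moreover, the group has a triple, called its choice, with the following property. Up to an error of $K/(2\Delta)$ per row, the group contributes $2K^2t$ to the two link rows of its choice and zero to the other link rows.
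\end{enumerate}
\end{lemma}

\begin{proof}
Replace the unsaturated coefficients of the group by zero. Each has $|\xi_i|\le\zeta x_0$, so the gate, payload and link entries change by $O(1/\Lambda)$. Now $(\xi,t)$ is supported on a set $S$ of size $s_\nu+1\le m$ that includes the coordinate $t$, and
\begin{equation}
|G_i(\xi,t)|\le(K+1)/w_i\qquad(1\le i\le m).
\label{eq:small}
\end{equation}
There are finitely many possible sets $S$, so the constants below are uniform.

Let $i>s_\nu+1$ be a middle index. If the first $i-1$ rows of $G$ vanish on a vector supported on $S$, that vector is balanced by Lemma~\ref{lem:gate}(c). Row $i$ then vanishes too, by parts (a) and (b) of that lemma. Hence, on $S$, row $i$ is a linear combination of the earlier rows. Their weights are at least $\Lambda w_i$, so \eqref{eq:small} gives $w_iG_i(\xi,t)=O(1/\Lambda)$.

Equation \eqref{eq:small} also gives $G(\xi,t)=O(1/\Lambda)$. Thus $(\xi,t)$ is within $O(1/\Lambda)$ of a vector $(\xi^*,t^*)$ that is supported on $S$ and lies in the kernel of $G$. This vector is balanced by Lemma~\ref{lem:gate}(c). Since $s_\nu<2K$, the set $S$ contains at most one complete chain. If it contains one, $\xi^*$ equals $t^*$ on that chain and zero on the other chains. If it contains none, $t^*=0$ and $\xi^*$ vanishes on all chains.

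In case (a), the payload therefore has norm at most $K|t^*|+O(1/\Lambda)\le1+O(1/\Lambda)$. In case (b), $t^*\ne0$ for large $\Lambda$, so $S$ contains a complete chain. Its triple has the required property.
\end{proof}

\section{Analysis}
\label{sec:analysis}

To treat fixed and Gaussian predictors together, we allow a well-conditioned transformation of the rows.

\begin{proposition}\label{prop:main}
Fix $r$, $\theta$ and $\kappa\ge1$. Let $W\in\R^{n\times M}$, with $M\le n\le(1+\theta)M$, have all its singular values in $[1/\kappa,\kappa]$. Then
\begin{align*}
\df(WA)&\le(1-h)_++2\theta+o(1)&&\text{for every instance},\\
\df(WA^+)&\le(1-h)_++2\theta+o(1)&&\text{for a no-instance},\\
\df(WA^+)&\ge1-\sqrt\theta-o(1)&&\text{for a yes-instance}.
\end{align*}
Here $o(1)$ tends to zero as $K\to\infty$, with $\Lambda$ sufficiently large for each $K$, uniformly in $k$, the instance and $W$.
\end{proposition}

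Throughout this section, $o(\cdot)$ has the same meaning, and the constants in $O(\cdot)$ do not depend on $K$. In particular, $M=O(kK)$ and $k=o(M)$. For $y\sim\mathcal N(0,I_n)$, define the gain
\[
\Gamma(x)=\|y\|^2-\|y-WA^+x\|^2-2r(x).
\]
Let $\hat x$ maximize it, subject to $t=0$ when we consider $WA$. Write $\hat\Gamma=\Gamma(\hat x)$, $v=A^+\hat x$ and $\hat y=Wv$.

\subsection{Typical data and attainable gains}

Let $\mathcal F$ be the family of coordinate subspaces $F\subset\R^M$ of the following form. The subspace includes all anchor, link and cheap rows. From each group, it also includes either all the expensive rows or an initial segment of the middle rows, possibly empty. Then $|\mathcal F|\le(K+2)^k$.

Let $P_F$ be the orthogonal projection on $WF$. The variable $\|P_Fy\|^2$ is chi-squared with $\dim F$ degrees of freedom. For $d\le2M$ and $0<s\le1$, the standard tail bound gives $\Pr(|\chi^2_d-d|>sM)\le2e^{-s^2M/16}$. Take $s=K^{-1/4}$ and use $M\ge kK$. A union bound shows that, with probability $1-o(1)$,
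\begin{equation}
\|y\|^2=n+o(M),\qquad
\|P_Fy\|^2=\dim F+o(M)\quad\text{for all }F\in\mathcal F.
\label{eq:typical}
\end{equation}

For a fixed $F$, define $z\in F$ by $Wz=P_Fy$. This is a centred Gaussian vector with covariance at most $\kappa^2I$. Hence
\[
\E\big[\|z_\nu\|^2\,1\{\|z_\nu\|>K\}\big]\le\E\|z_\nu\|^4/K^2=O(1).
\]
Set to zero the anchor and link entries of $z$, and every $z_\nu$ of norm greater than $K$. The expected squared change is $O(k)$. By Markov's inequality, the squared change is $o(M)$ with probability $1-o(1)$.

We apply Lemma~\ref{lem:fit} to the resulting vector, using part (a) for the smallest member of $\mathcal F$ and part (b) for $F=\R^M$. Together with \eqref{eq:dims} and \eqref{eq:typical}, this gives, with probability $1-o(1)$,
\begin{align}
\hat\Gamma&\ge d_0k-o(M)&&\text{in all cases},\label{eq:base}\\
\hat\Gamma&\ge M-hKk-o(M)\notag\\
&=d_0k+\beta Kk-o(M)&&\text{for $WA^+$ and a yes-instance}.\label{eq:yes}
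\end{align}
We work on the event where \eqref{eq:typical}--\eqref{eq:yes} hold. Its complement contributes $o(1)$ to the GDF, by \eqref{eq:range} and the Cauchy--Schwarz inequality.

By \eqref{eq:range}, $\|v\|^2\le\kappa^2\|y\|^2=O(kK)$. Call a group \emph{exceptional} if $\|v_\nu\|>K$. Call a link row exceptional if its entry of $v$ exceeds $K$ in absolute value. There are only $O(k/K)=o(k)$ exceptional groups and rows. A non-exceptional group is \emph{overloaded} if $s_\nu\ge m$, and \emph{ordinary} otherwise.

\subsection{Small coefficient of the additional predictor}
\label{sec:small}

Suppose that $|t|\le1/K$ at the optimum. Choose $F\in\mathcal F$ as follows. For an ordinary group, include the middle rows with index at most $s_\nu+1$. For any other group, include all the expensive rows. Let $j_\nu$ be the number of expensive rows included from group $\nu$.

By Lemma~\ref{lem:structure}(a), $v$ is within $2\sqrt k$ of $F$. Thus $\hat y$ is within $o(\sqrt M)$ of $WF$, and \eqref{eq:typical} gives
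\begin{equation}
\hat\Gamma\le\dim F-h\sum_\nu s_\nu+o(M)
=d_0k+\sum_\nu(j_\nu-hs_\nu)+o(M).
\end{equation}

Every non-exceptional group satisfies $j_\nu-hs_\nu\le h-\theta j_\nu/2$. For an overloaded group, this follows from \eqref{eq:loss2}. For an ordinary group with $j_\nu>0$, it follows from \eqref{eq:loss1} and $s_\nu\ge q+j_\nu-1$. It is trivial when $j_\nu=0$. The exceptional groups have $o(M)$ rows in total. Consequently,
\begin{equation}
\hat\Gamma\le d_0k-\frac\theta2\sum_\nu j_\nu+o(M).
\label{eq:off}
\end{equation}

Comparison with \eqref{eq:base} shows that $\sum_\nu j_\nu=o(M)$, so $\dim F=d_0k+o(M)$. Using \eqref{eq:range} once more,
\[
y\cdot\hat y\le\|P_Fy\|\,\|\hat y\|+o(M)
\le\sqrt{d_0k+o(M)}\,\sqrt{y\cdot\hat y}+o(M).
\]
We conclude that
\begin{equation}
y\cdot\hat y\le d_0k+o(M)\le\big((1-h)_++2\theta+o(1)\big)n.
\label{eq:low}
\end{equation}
This proves the first claim of Proposition~\ref{prop:main}.

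\subsection{Large coefficient of the additional predictor}

Suppose now that $|t|>1/K$. By Lemma~\ref{lem:structure}(b), every non-exceptional group has $s_\nu\ge K$. If $L$ groups are overloaded, then
\begin{equation}
2r(\hat x)\ge hKk+h(m-K)L-o(M).
\label{eq:cost}
\end{equation}
Taking $F=\R^M$ in \eqref{eq:typical}, we obtain
\begin{equation}
\hat\Gamma\le d_0k+\beta Kk-h\theta KL+o(M).
\label{eq:on}
\end{equation}

\emph{No-instances.} Call an element of the second or third class \emph{clean} if its link row is not exceptional and all triples containing it belong to ordinary groups. At most $2\Delta L+o(k)$ of these elements are not clean.

Suppose that a clean element lies in the choices of exactly $f$ groups. At most $\Delta$ groups contribute to its row. By Lemma~\ref{lem:structure}(b), its entry of $v$ is within $K/2$ of $2K^2t(f-1)$. If $f\ne1$, this entry exceeds $K$ in absolute value, which is a contradiction. Hence $f=1$.

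The choices of ordinary groups whose two link elements are both clean therefore form a matching. Its size is at least
\[
k-L-\Delta\cdot2\Delta L-o(k)\ge k-3\Delta^2L-o(k).
\]
For a no-instance, this forces $L\ge\gamma k/(3\Delta^2)-o(k)$. By the choice of $\beta$, \eqref{eq:on} then gives $\hat\Gamma\le d_0k-3\beta Kk+o(M)$. This contradicts \eqref{eq:base} for large $K$. Thus the optimum has $|t|\le1/K$, and \eqref{eq:low} proves the second claim.

\emph{Yes-instances.} Here \eqref{eq:off} contradicts \eqref{eq:yes} for large $K$, so the optimum has $|t|>1/K$. By \eqref{eq:yes} and \eqref{eq:cost},
\[
\|y-\hat y\|^2=\|y\|^2-\hat\Gamma-2r(\hat x)\le n-M+o(M)\le(\theta+o(1))n.
\]
It follows that
\[
y\cdot\hat y\ge\|y\|^2-\|y\|\,\|y-\hat y\|\ge(1-\sqrt\theta-o(1))n.
\]
This completes the proof of Proposition~\ref{prop:main}.\qed

\subsection{Proofs of Theorems \ref{thm:one}--\ref{thm:gauss}}

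Choose $\theta$ so small that $2\theta$ and $\sqrt\theta$ are both less than $\varepsilon/2$. Then choose $K$, and finally $\Lambda$, sufficiently large.

For Theorem~\ref{thm:one}, take $W=I$ and the instance that consists of $k$ disjoint triples. Each link row then meets only one group, so $A$ is block diagonal with identical blocks. The first and third claims of Proposition~\ref{prop:main} give the result.

For Theorem~\ref{thm:hard}, again take $W=I$. The integers $K,m,p,q,\Lambda$, the codebooks and the map $G$ do not depend on the instance. Therefore $A^+$ can be written down in deterministic polynomial time. The second and third claims give the required gap.

For Theorem~\ref{thm:gauss}, let $W$ have $n=\lfloor(1+\theta)M\rfloor$ rows and i.i.d.\ $\mathcal N(0,1/n)$ entries. For any $B$ with $M$ rows, the rows of $WB$ are independent with distribution $\mathcal N(0,B^{\rm T}B/n)$. With probability at least $1-2e^{-ns^2/2}$, the singular values of $W$ lie within $\sqrt{M/n}+s$ of $1$ \cite{DS}. Since $M\ge K$, they lie in $[1/\kappa,\kappa]$ with probability $1-o(1)$, for a constant $\kappa=\kappa(\theta)$ fixed before $K$. We apply Proposition~\ref{prop:main} conditionally on $W$. The remaining matrices $W$ contribute $o(1)$, because $0\le\df\le1$.\qed

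\section{Applications to particular regularizations}
\label{sec:applications}

\subsection{$\ell_1$ and elastic net regularization}

Convexity excludes the behaviour in Theorem~\ref{thm:one}, whatever the correlations among the predictors.

\begin{proposition}\label{prop:convex}
Let $r:\R\to\R$ be even and convex, with $r(0)=0$. For every $A\in\R^{M\times N}$ and $a\in\R^M$,
\[
|\df([A,a])-\df(A)|\le6M^{-1/4}.
\]
\end{proposition}

\begin{proof}
Let $\Phi(y)$ be the minimum in \eqref{eq:problem} for $A$. This is the Moreau envelope of an even convex function. Thus $\Phi$ is even and convex, and its gradient is the residual $u(y)=y-\hat y$, which is odd and $1$-Lipschitz. If $\hat t$ is the optimal coefficient of $a$ in the enlarged problem, the new residual is $u(y-\hat ta)$.

Put $D_t=\Phi(y-ta)-\Phi(y)$, so that $D_{\hat t}\le0$. The standard inequality for convex functions with $1$-Lipschitz gradient gives
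\[
B_t:=D_t+t\,a\cdot u(y)\ge\tfrac12\|u(y-ta)-u(y)\|^2.
\]
Both $D_t$ and $B_t$ are convex in $t$ and vanish at zero. Since $\E u(y)=0$, they have the same mean $b(t)$, which is even and convex. The Gaussian Poincar\'e inequality gives
\[
\mathrm{Var}\,D_t\le\E\|u(y-ta)-u(y)\|^2\le2b(t).
\]

If $b$ vanishes identically, then $u(y-ta)=u(y)$ for all $t$ and $y$ by continuity, and the GDF does not change. Otherwise, choose $t_0>0$ with $b(t_0)=\sqrt M$. By Chebyshev's inequality, the event $\Omega=\{D_{t_0}>0,\ D_{-t_0}>0\}$ has probability at least $1-4/\sqrt M$. On $\Omega$, convexity gives $|\hat t|<t_0$, and hence $B_{\hat t}\le B_{t_0}+B_{-t_0}$. Therefore
\[
\E\big[\|u(y-\hat ta)-u(y)\|^2\,1_\Omega\big]\le4\sqrt M.
\]
By Cauchy--Schwarz, $\Omega$ contributes at most $2M^{-1/4}$ to the change in the GDF.

For both fits, $y\cdot\hat y$ lies in $[0,\|y\|^2]$, since that part of Proposition~\ref{prop:range} uses only monotonicity. As $\E\|y\|^4\le3M^2$, the complement of $\Omega$ contributes at most $\sqrt{12}\,M^{-1/4}$.
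\end{proof}

\subsection{$\ell_0$ and SCAD regularization}

In the notation of \cite{Sakata}, the regularization $\eta\|x\|_0$ has $h=2\eta$, and SCAD has $h=\eta(a+1)\lambda^2$, where $a$ and $\lambda$ denote its shape parameters. The minimax concave penalty \cite{Zhang} is also saturating.

Whenever $h\ge1$, the two cases in our theorems are $\df\le\varepsilon$ and $\df\ge1-\varepsilon$. This includes subset selection with the AIC penalty, for which $h=2$. Proposition~\ref{prop:range} shows that, for regular matrices and small $\varepsilon$, so large a gap is impossible when $h<1$.

The model selection criterion inherits these conclusions. We have $\mathrm{err}_{\rm pre}=1+\E\|\hat y\|^2/M$. By \eqref{eq:range} and Cauchy--Schwarz,
\[
1+\df^2\le\mathrm{err}_{\rm pre}\le1+\df .
\]
The prediction error thus always lies in $[1,2]$. For $h\ge1$, it is NP-hard to distinguish $\mathrm{err}_{\rm pre}\le1+\varepsilon$ from $\mathrm{err}_{\rm pre}\ge2-2\varepsilon$, for every small $\varepsilon$.

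\subsection{Consequences for other predictors}

The GDF is unchanged by a rotation of $\R^M$. After such a rotation, the additional predictor in Theorem~\ref{thm:one} is a constant vector. For $h\ge1$, including an intercept can therefore turn a procedure that fits almost none of the noise into one that fits almost all of it.

The eigenvalues of $AA^{\rm T}$ and $AA^{\rm T}+aa^{\rm T}$ interlace, so the two sequences in Theorem~\ref{thm:one} have the same limiting spectrum and the same limiting ratio $\alpha=M/N$. Any formula that depends on the predictors only through these quantities errs by at least $\min(h,1)/2-\varepsilon$ on one of them. This conclusion needs no complexity assumption. In particular, a formula for rotationally invariant predictors cannot extend to all regular matrices.

Our construction has a small constant $\alpha$. Appending zero rows multiplies the GDF by a known factor. Duplicating columns leaves it unchanged, because $r$ is subadditive. If regularity is not required, hardness with a smaller constant gap therefore holds at every fixed rational $\alpha>0$.

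\section{Summary and Conclusion}
\label{sec:summary}

We have examined how far the evaluation of the GDF under pure noise can be extended beyond i.i.d.\ predictors.
\begin{itemize}
\item For $\ell_1$, elastic net and other even convex regularizations, one predictor has a vanishing effect on the GDF.
\item For $\ell_0$, SCAD and other saturating regularizations, one predictor can move the GDF between arbitrarily small neighbourhoods of $(1-h)_+$ and $1$.
\item For saturating regularizations, the optimal worst-case error in deterministic polynomial time is $\min(h,1)/2$, unless $\mathrm P=\mathrm{NP}$. The same lower bound holds for the average over Gaussian predictors with a given covariance.
\end{itemize}

These statements concern the global minimizer. They do not contradict the RS formula for i.i.d.\ predictors, or the relations observed at BP fixed points in \cite{Sakata}. They show that identifying the output of an efficient algorithm with the GDF of the minimizer requires assumptions on the predictors beyond normalization, a bounded spectrum or Gaussianity.

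Our constant $C$ does not depend on the system size, but it is very large, and the predictors within a group are strongly correlated. It remains open how large the effect can be under moderate correlations, and whether it occurs for unbounded concave regularizations such as $\ell_p$ with $0<p<1$.

\end{document}
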